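\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf Nearly Optimal Subdata Selection:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Informative subdata of size $n$ can be extracted from $N$ data points by
computing an optimal approximate design with weights at most $1/n$ and keeping
its $n$ heaviest points. Yang, Zheng, Stufken, Chang, Tian and Wang introduced
the IBOSS OBD algorithm for computing such a design. Their main theorem says
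that, under a regularity assumption, its criterion values converge to the
optimum. We give a half-page proof that uses only convexity and first
derivatives. Every iteration strictly improves the design and ends at a
minimizer over one of finitely many faces of a polytope. The algorithm therefore
reaches an exact optimum in finitely many iterations, and the regularity
assumption can be dropped. A separate short argument removes the factor $N$ from
the known bound on the number of iterations needed for a given accuracy.
\end{abstract}

\section{Introduction}

When only $n$ out of $N$ observations can be analyzed or labeled, it is natural
to keep those that carry the most Fisher information \citep{WYS}. The exact
problem is NP-hard for $D$-optimality \citep[Theorem~1]{Y}. It has a convex
relaxation in which every observation receives a weight between $0$ and $1/n$. A
solution of the relaxation, called an \textit{optimal bounded approximate
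design}, indicates which observations to keep and gives a benchmark for any
other selection.

Optimal bounded designs were characterized by \citet{SS}. They can be computed
by simplicial decomposition \citep{UP} or by first-order methods \citep{A}. More
recently, \citet{Y} proposed the IBOSS OBD algorithm. It repeatedly frees one
point of weight $0$ and one of weight $1/n$, and optimizes their weights
together with all fractional weights. Their Theorem~3 establishes its
convergence. The proof, which is the only one we know of, shows that an
iteration gains a fixed amount as long as the design stays away from optimality.
This calls for a uniform bound on second derivatives, an extra assumption to
secure that bound, and control of weights that approach $0$ or $1/n$.

This leaves three questions:
\begin{enumerate}
\item Can convergence be proved without estimating the gain per iteration?
\item Is the extra assumption needed?
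\item Must the bound on the number of iterations grow with $N$?
\end{enumerate}

Our main purpose is to answer the first two. The algorithm is an active-set
method, and its criterion values lie in a finite set. Any strict gain, however
small, is therefore enough. This way of proving termination is classical
\citep{W,vH}. It is used by \citet{J} for support vector machines and, closest
to our setting, by \citet[Theorem~3]{ACG} for a column generation method for
$D$-optimal designs without upper bounds on the weights. Strict improvement of
IBOSS OBD was noted by \citet[Section~3.2]{Y} as a by-product of their proofs.
Our contribution is to derive it directly and combine it with the classical
count, which replaces the rest of their argument. We also answer the third
question, by an argument on which the convergence proof does not depend.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} states
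the algorithm and the results. Section~\ref{sec:comp} compares the two proofs,
and Section~\ref{sec:disc} discusses their scope. All proofs are in
Appendix~\ref{app}. They rely on no result from the papers cited.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \citet{Y}. Label the data points $1,\ldots,N$, and let
$I_i$ be the nonnegative definite $p_1\times p_1$ information matrix of point
$i$. A \textit{design} is a probability vector $\xi=(w_1,\ldots,w_N)$. Its
information matrix is $M(\xi)=\sum_i w_iI_i$. We write $e_i$ for the design
concentrated at $i$. For an integer $1\le n<N$, the bounded approximate designs
form the polytope
\[
\Xi=\Big\{\xi:\ 0\le w_i\le 1/n \text{ for all } i,\ \ \sum_i w_i=1\Big\}.
\]
(For $n=N$ there is one bounded design and nothing to prove.) Subdata of size
$n$ correspond to designs whose weights are all $0$ or $1/n$. Each $\xi\in\Xi$
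partitions the points into
\[
\X_1=\{i:w_i=0\},\qquad \X_2=\{i:0<w_i<1/n\},\qquad \X_3=\{i:w_i=1/n\}.
\]

The criterion $\Phi$, which is to be minimized, is a convex function of the
design with values in $(-\infty,\infty]$. It is finite when $M(\xi)$ is
nonsingular. It is also \textit{linearly differentiable}: if $\Phi(\xi)<\infty$,
there are real numbers $F_i=F_i(\xi)$ such that, for every design
$\eta=(\lambda_1,\ldots,\lambda_N)$,
\[
F_\Phi(\xi,\eta):=\lim_{\alpha\downarrow0}
\frac{\Phi((1-\alpha)\xi+\alpha\eta)-\Phi(\xi)}{\alpha}=\sum_i\lambda_iF_i .
\]
These are our standing assumptions. The class $\Lambda$ of \citet{Y} requires,
in addition, infinite differentiability along lines. The main examples are
$D$-optimality, $\Phi=\log\det M^{-1}$, and $A$-optimality, $\Phi=\Tr M^{-1}$,
both taken to be $\infty$ for singular $M$.

Taking $\eta=\xi$ shows that $\sum_iw_iF_i=0$. Also $\sum_i(\lambda_i-w_i)=0$.
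Hence, for every real $s$,
\begin{equation}\label{eq:basic}
\Phi(\eta)-\Phi(\xi)\ \ge\ F_\Phi(\xi,\eta)=\sum_i(\lambda_i-w_i)(F_i-s),
\end{equation}
where the inequality is convexity.

\section{The proposed argument}\label{sec:main}

\subsection{The Equivalence Theorem in terms of a single gap}

A point can give up weight if $w_j>0$, and it can receive weight if $w_i<1/n$.
Define the \textit{gap}
\begin{equation}\label{eq:gap}
G(\xi)=\max_{j\in\X_2\cup\X_3}F_j-\min_{i\in\X_1\cup\X_2}F_i .
\end{equation}
Two points that attain these extremes are known as a maximal violating pair in
the literature on support vector machines \citep{KSBM}. Without upper bounds,
they are the pair used in the vertex exchange method of \citet{B}.

\begin{lemma}\label{lem:eq}
Let $\xi\in\Xi$ with $\Phi(\xi)<\infty$.
\begin{itemize}
\item[(a)] $\Phi(\xi)-\Phi(\eta)\le\max\{G(\xi),0\}$ for all $\eta\in\Xi$.
\item[(b)] If $w_i<1/n$, $w_j>0$ and $F_i<F_j$, then for all small $\gamma>0$
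the design $\xi+\gamma(e_i-e_j)$ lies in $\Xi$ and has a smaller $\Phi$-value
than $\xi$.
\end{itemize}
\end{lemma}

Thus $\xi$ is optimal in $\Xi$ if and only if $G(\xi)\le0$. This is the known
Equivalence Theorem for bounded designs, and part (a) includes its approximate
version; see \citet{SS} and \citet[Theorems~2 and~4]{Y}. Written out, $G\le0$
says that there is a number $s$ with $F_i\ge s$ on $\X_1$, $F_i=s$ on $\X_2$ and
$F_i\le s$ on $\X_3$. These are conditions (II)(b) and (II)(c) of
\citet[Theorem~2]{Y}, which serve as the stopping test of their algorithm.

\subsection{Convergence of the main algorithm}

IBOSS OBD has a preparation stage and an iteration stage. The first supplies
initial subdata $\xi^{(0)}$, and it does not matter here how they are found. The
second is Algorithm~\ref{alg}, in which $\xi^{(t)}$ is the design denoted by
$\xi_{\mathcal P^{(t)}}$ in \citet{Y}.

\begin{algorithm}[H]
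\caption{The iteration stage of IBOSS OBD \citep{Y}}\label{alg}
\begin{algorithmic}[1]
\State Set $t=0$.
\State Compute $\X_1,\X_2,\X_3$ and $F_1,\ldots,F_N$ for $\xi^{(t)}$. If
$G(\xi^{(t)})\le0$, stop.\label{l:test}
\State Form $W^{(t)}$ by adding to $\X_2$ a point $i_*$ that minimizes $F_i$
over $\X_1$ and a point $j_*$ that maximizes $F_j$ over $\X_3$. An empty set
contributes no point.
\State Let $\xi^{(t+1)}$ minimize $\Phi$ over the face
$\Xi^{(t)}=\{\xi\in\Xi: w_i=w_i^{(t)}\text{ for all }i\notin W^{(t)}\}$.\label{l:opt}
\State Increase $t$ by one and return to line~\ref{l:test}.
\end{algorithmic}
\end{algorithm}

Ties may be broken in any way. As in \citet{Y}, line~\ref{l:opt} is understood
to return an exact minimizer. One exists whenever $\Phi$ is lower
semicontinuous, as the $D$- and $A$-criteria are. Once the algorithm stops, the
sequence $\xi^{(t)}$ is regarded as constant.

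\begin{theorem}\label{thm:main}
Let $\Phi$ be convex and linearly differentiable, for example $\Phi\in\Lambda$,
and let $M(\xi^{(0)})$ be nonsingular. Then Algorithm~\ref{alg} stops after
finitely many iterations at a design that is $\Phi$-optimal in $\Xi$. In
particular,
\[
\lim_{t\to\infty}\Phi(\xi^{(t)})=\min_{\xi\in\Xi}\Phi(\xi).
\]
\end{theorem}

The displayed limit is the conclusion of Theorem~3 of \citet{Y}. They obtain it
for $\Phi\in\Lambda$ under their Assumption~1. That assumption asks for a
constant $C>0$ such that $\Phi(\xi')<C\Phi(\xi^{(t)})$ whenever $\xi'\in\Xi$
arises from an iterate $\xi^{(t)}$ by moving weight from one point to another.

\begin{remark}
Assumption~1 can fail however large $n$ is. Take a linear model with an
indicator feature that is nonzero at just one data point. Nonsingular initial
subdata must contain that point. Moving its whole weight to an unselected point
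makes the $D$- and $A$-criteria infinite. Theorem~\ref{thm:main} still applies.
\end{remark}

\subsection{The number of iterations}

The proof of Theorem~\ref{thm:main} gives only an exponential bound on the
number of iterations. The estimates of \citet{Y} also yield a polynomial bound
for reaching an \textit{$\epsilon$-approximation}, that is, a design whose
$\Phi$-value is within $\epsilon$ of the minimum (their Theorem~5). Such a bound
has a short proof as well.

A transfer between two points may be cut short because one of the two weights is
close to a bound. This is a known obstacle for two-coordinate methods
\citep[Section~3.1]{R}. Here it disappears if $\X_2$ is treated as a single
point: when nonempty, it can always give up or receive a total weight of $1/n$.

\begin{lemma}\label{lem:step}
Start Algorithm~\ref{alg} from subdata with a nonsingular information matrix,
and let $\xi=\xi^{(t)}$ have $G(\xi)>0$. There are designs $u$ and $v$ such that
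$\xi+(u-v)/n\in\Xi^{(t)}$, where $F_i$ equals the minimum in \eqref{eq:gap} on
the support of $u$ and the maximum in \eqref{eq:gap} on the support of $v$.
\end{lemma}

An \textit{$\epsilon$-test} is a rule that stops if $G<\epsilon$ and continues
if $G>\epsilon$. Conditions (b) and (c) of \citet[Theorem~4]{Y} form such a
rule. Indeed, they imply $G\le\epsilon$, and if $G<\epsilon$ they hold with
their $s$ midway between the two extremes in \eqref{eq:gap}. Let $R$ be the
largest eigenvalue of any $I_i$, and let $\preceq$ denote the Loewner order.

\begin{theorem}\label{thm:speed}
Start Algorithm~\ref{alg} from subdata with a nonsingular information matrix,
and use an $\epsilon$-test with $\epsilon>0$ in line~\ref{l:test}. Then it
returns an $\epsilon$-approximation. Let $T$ be the number of times
line~\ref{l:opt} is executed, and put $h=\Phi(\xi^{(0)})-\min_\Xi\Phi$.
\begin{itemize}
\item[(a)] Suppose that $\Phi(\xi)=\phi(M(\xi))$, with $\phi$ twice continuously
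differentiable on the positive definite matrices, and that
$M(\xi^{(t)})\succeq\rho\,\Id$ for some $\rho>0$ and all $t$. Let $K>0$ bound
the second derivative $\nabla^2\phi(A)[B,B]$ on the compact set where
$\frac\rho2\Id\preceq A\preceq R\,\Id$ and $-R\,\Id\preceq B\preceq R\,\Id$.
Then
\[
T\le 8n\log(1+h/\epsilon)+8K/\epsilon .
\]
\item[(b)] For $D$-optimality,
\[
T\le 8n\log(1+h/\epsilon)+16h+256\,p_1^2/\epsilon .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Since the $\Phi$-values decrease, the hypotheses of (a) hold automatically for
$\Phi=\Tr M^{-q}$ with $q>0$, where one can take $\rho=\Phi(\xi^{(0)})^{-1/q}$.
They also hold for $D$-optimality, with $\rho=\det M(\xi^{(0)})/R^{p_1-1}$.
These are the criteria for which \citet[Lemma~3]{Y} bound second derivatives.
\end{remark}

\section{Comparisons}\label{sec:comp}

Besides the Equivalence Theorem, the convergence proof of \citet{Y} has four
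parts. Their Lemma~1 shows that $F_i$ is constant on $\X_2$. Their Lemma~2
turns a difference in criterion values into a difference in derivatives, in four
cases according to which parts of the partition are empty. Their Lemma~3, with
Assumption~1, bounds second derivatives. Finally, a Taylor expansion is applied
along subsequences in four scenarios, three of which require a study of the
limiting behavior of the fractional weights.

The proof of Theorem~\ref{thm:main} needs none of these parts. The gap
\eqref{eq:gap} treats all partitions at once, and the count of faces makes the
size of a step irrelevant. Subsection~\ref{app:main}, together with
Equation~\eqref{eq:basic}, is the entire proof, including the Equivalence
Theorem. Table~\ref{tab} compares hypotheses and conclusions.

\begin{table}[H]
\centering
\caption{Two analyses of Algorithm~\ref{alg}. The last row refers to Theorem~5
of \citet{Y}, whose curvature constant is written $K'$, and to
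Theorem~\ref{thm:speed}(a).}\label{tab}
\small
\begin{tabular}{lll}
\toprule
 & \citet{Y} & This paper\\
\midrule
Derivatives used for convergence & first and second & first\\
Assumption 1 & required & not required\\
Conclusion & convergence of values & finite termination at an optimum\\
Iterations for accuracy $\epsilon$ & $h\max\{8K'/\epsilon^2,\,4nN/\epsilon\}$
 & $8n\log(1+h/\epsilon)+8K/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Two properties of IBOSS OBD account for its convergence: the set $W^{(t)}$
contains a pair of points between which a transfer is profitable, and the
weights on $W^{(t)}$ are optimized fully. Theorem~\ref{thm:main} therefore
holds, with the same proof, if more points are freed in each iteration. It also
holds if $0$ and $1/n$ are replaced by bounds $\nu_i<\mu_i$ that vary from point
to point. Differentiability is used only at the designs that the algorithm
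visits. Lemma~\ref{lem:step} is more special, since it uses that all upper
bounds equal $1/n$ for an integer $n$.

Like the analysis of \citet{Y}, ours treats the optimization in
line~\ref{l:opt} as exact and counts outer iterations. It does not address the
cost or the numerical error of the Newton routine that they use for this step.
We also do not know whether the number of iterations needed to reach the exact
optimum is polynomial in $N$.

\appendix

\section{Technical appendix}\label{app}

\subsection{Proofs of Lemma~\ref{lem:eq} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
(a) Put $G^+=\max\{G(\xi),0\}$, and use \eqref{eq:basic} with $s$ equal to the
minimum in \eqref{eq:gap}. If $\lambda_i>w_i$, then $w_i<1/n$, so $F_i\ge s$ and
the $i$th term is nonnegative. If $\lambda_i<w_i$, then $w_i>0$, so
$F_i-s\le G^+$ and the $i$th term is at least $-w_iG^+$. The sum is therefore at
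least $-G^+$.

(b) With $c=\min\{1/n-w_i,\,w_j\}>0$, the design $\eta=\xi+c(e_i-e_j)$ lies in
$\Xi$. By \eqref{eq:basic}, $F_\Phi(\xi,\eta)=c(F_i-F_j)<0$, so every
sufficiently short step from $\xi$ toward $\eta$ decreases $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\Phi(\xi^{(0)})<\infty$. Suppose that $\Phi(\xi^{(t)})<\infty$ and that
the algorithm does not stop at $\xi^{(t)}$. The set $W^{(t)}$ contains all of
$\X_2$, a minimizer of $F$ over $\X_1$ and a maximizer of $F$ over $\X_3$ (when
these sets are nonempty). It therefore contains points $i$ and $j$ that attain
the minimum and the maximum in \eqref{eq:gap}, and $F_i<F_j$ because
$G(\xi^{(t)})>0$. By Lemma~\ref{lem:eq}(b), moving a little weight from $j$ to
$i$ gives a better design. This design lies in $\Xi^{(t)}$, so
\[
\Phi(\xi^{(t+1)})=\min_{\xi\in\Xi^{(t)}}\Phi(\xi)<\Phi(\xi^{(t)}).
\]
The minima of $\Phi$ over $\Xi^{(0)},\Xi^{(1)},\ldots$ thus decrease strictly,
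and no face occurs twice. Each face is determined by saying, for every point,
whether its weight is fixed at $0$, fixed at $1/n$, or free. Hence there are at
most $3^N$ faces, and the algorithm stops. The final design has $G\le0$ and is
optimal by Lemma~\ref{lem:eq}(a).
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:speed}}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We begin with two observations for the case $\X_2\ne\emptyset$. In this case
$t\ge1$ and $\X_2\subseteq W^{(t-1)}$. Since $\xi$ is optimal in $\Xi^{(t-1)}$,
Lemma~\ref{lem:eq}(b) shows that $F_i$ is constant on $\X_2$. Moreover,
\[
\sum_{i\in\X_2}w_i=\frac{n-|\X_3|}{n}
\qquad\text{and}\qquad
\sum_{i\in\X_2}\Big(\frac1n-w_i\Big)=\frac{|\X_2|+|\X_3|-n}{n}
\]
are positive integer multiples of $1/n$, so both are at least $1/n$.

If the minimum in \eqref{eq:gap} is attained in $\X_1$, let $u=e_{i_*}$.
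Otherwise it is attained throughout $\X_2$, and we let $u$ be the design on
$\X_2$ with $u_i$ proportional to $1/n-w_i$. If the maximum in \eqref{eq:gap} is
attained in $\X_3$, let $v=e_{j_*}$. Otherwise let $v$ be the design on $\X_2$
with $v_i$ proportional to $w_i$. Both designs are supported in $W^{(t)}$, and
$u_i/n\le1/n-w_i$ and $v_i/n\le w_i$ for every $i$. Hence
$\xi+(u-v)/n\in\Xi^{(t)}$.
\end{proof}

Given Lemma~\ref{lem:step}, the remaining computation follows the usual analysis
of the method of \citet{FW}. In part (b), curvature is measured relative to the
current information matrix, as in \citet{ZF}.

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
By Theorem~\ref{thm:main} the algorithm stops, and by Lemma~\ref{lem:eq}(a) it
returns an $\epsilon$-approximation. Put
$g_t=\Phi(\xi^{(t)})-\min_\Xi\Phi+\epsilon$, so that $g_0=h+\epsilon$ and
$g_T\ge\epsilon$. Fix $t<T$, and write $\xi=\xi^{(t)}$ and $G=G(\xi)$. Then
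$G\ge\epsilon$, and Lemma~\ref{lem:eq}(a) gives $G\ge g_t/2$.

Take $u$ and $v$ from Lemma~\ref{lem:step}. For $0\le\gamma\le1/(2n)$, let
\[
\xi_\gamma=\xi+\gamma(u-v)=(1-n\gamma)\,\xi+n\gamma\,\big(\xi+(u-v)/n\big),
\qquad f(\gamma)=\Phi(\xi_\gamma).
\]
Then $\xi_\gamma\in\Xi^{(t)}$ and $M(\xi_\gamma)\succeq M(\xi)/2$, and
$f'(0)=-G$ by \eqref{eq:basic}. Suppose that $f''\le L$ on this interval, where
$L>0$. Taylor's formula at $\gamma=\min\{1/(2n),G/L\}$ gives
\begin{equation}\label{eq:gain}
g_t-g_{t+1}\ \ge\ \gamma G-\frac{L\gamma^2}2\ \ge\ \frac{\gamma G}2
=\min\Big\{\frac{G}{4n},\ \frac{G^2}{2L}\Big\}.
\end{equation}

(a) Here $f''(\gamma)=\nabla^2\phi(A)[B,B]$ with $A=M(\xi_\gamma)$ and
$B=M(u)-M(v)$, so we may take $L=K$. Let $\psi(g)=8n/g+8K/g^2$. By
\eqref{eq:gain} and $G\ge g_t/2$, and because $\psi$ is decreasing,
\begin{equation}\label{eq:int}
1\le(g_t-g_{t+1})\,\psi(g_t)\le\int_{g_{t+1}}^{g_t}\psi(g)\,dg .
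\end{equation}
Summing over $t<T$ gives $T\le\int_\epsilon^{h+\epsilon}\psi(g)\,dg$, which is
at most the stated bound.

(b) Write $M=M(\xi)$, $U=M^{-1/2}M(u)M^{-1/2}$ and $V=M^{-1/2}M(v)M^{-1/2}$. For
$D$-optimality, $F_i=p_1-\Tr(M^{-1}I_i)$. The maximum in \eqref{eq:gap} is
nonnegative because $\sum_iw_iF_i=0$. Hence $\Tr V\le p_1$ and
$\Tr U=\Tr V+G$. The matrix $A=\Id+\gamma(U-V)$ satisfies $A\succeq\Id/2$, so,
in the Frobenius norm,
\[
f''(\gamma)=\|A^{-1/2}(U-V)A^{-1/2}\|^2\le4\|U-V\|^2
\le4(\Tr U+\Tr V)^2\le4(G+2p_1)^2 .
\]
Take $L=4(G+2p_1)^2$. Since $G\ge g_t/2$,
\[
\frac{2L}{G^2}\le8\Big(1+\frac{4p_1}{g_t}\Big)^2\le16+\frac{256\,p_1^2}{g_t^2}.
\]
By \eqref{eq:gain}, inequality \eqref{eq:int} now holds with
$\psi(g)=8n/g+16+256\,p_1^2/g^2$. Summing over $t<T$ as before completes the
proof.
\end{proof}

\end{document}
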